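# A Short Proof of the Lower Bound for Explainable Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

An election outcome can be explained by deriving it, step by step, from axioms. Peters, Procaccia, Psomas and Zhou showed that for a broad class of axiomatizations built on a $d$-dimensional linear space, almost every profile requires $\Omega(d)$ steps. We give an elementary proof of their theorem from two short lemmas, with no central limit theorem and no coordinates. The proof also bounds the failure probability for every number of voters, and it extends to the version of the theorem with linear predicates.

## 1 Introduction

A voter who asks why an alternative won can be answered with a chain of simple principles. Cailloux and Endriss [2016] formalized such answers as propositional proofs, and used the characterization of Young [1974] to show that every Borda outcome has one. Later work has studied how to find explanations automatically [Boixel and Endriss, 2020] and how hard that task is [Boixel and de Haan, 2021].

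Peters et al. [2020] asked how long explanations must be. Their main result (their Theorem 2) concerns voting rules that factor through a linear space of dimension $d$. It states that the outcome at a random profile takes $\Omega(d)$ steps to explain, with high probability. Theirs is the only earlier proof we know. It spends three lemmas showing that the random profile is in general position, using a case analysis of means and variances, the central limit theorem in uniform form, change-of-basis matrices, and a reduction from infinite to finite sets of base profiles. It then builds a rival voting rule from a suitable basis, and finally translates proofs between two axiom systems.

**Our Approach** We work with subspaces instead of bases. A short explanation confines the profile to one of finitely many proper subspaces. To see that a random profile misses any one of them, we reveal all the ballots, except that we leave two rankings indistinguishable. What remains random is a single binomial count. As this count varies, the profile moves along a line that meets the subspace at most once. This observation and a union bound replace all three lemmas.

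The rival rule in our Lemma 1 is due to Peters et al. [2020]; we write it as a one-line formula that needs no basis. Conditioning until only fair coins remain is a classical anti-concentration technique [Erdős, 1945, Kolmogorov, 1958]. Flanigan et al. [2022] use a related conditioning argument for hyperplanes of profiles, and Xia [2020] proves far more general estimates for polyhedra. Our contribution is the shorter route to the theorem, which relies on no result from these papers.

**Our Results** In Section 3 we prove the lower bound for all the operations, base profiles and axiomatizations allowed by Peters et al. [2020]. We obtain the same constant, and an explicit failure probability of order $n^{-1/2}$ for $n$ voters. We spell out one hypothesis that their proof uses tacitly: the map from vectors to outcomes is not constant. In Appendix A we add linear predicates (their Theorem 3), with the notion of sensitivity that their proof uses. Appendix B shows that the statements are false without these two clarifications.

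## 2 Preliminaries

We use the model of Cailloux and Endriss [2016], as formulated by Peters et al. [2020].

### 2.1 Basic Terminology

Fix a set $\mathcal A$ of $m$ alternatives. A *profile* $\mathbf R$ records how many voters report each of the $m!$ rankings, and $\mathcal R$ is the set of profiles with at least one voter. We identify a ranking with the corresponding one-voter profile. We write $\mathbf R_1\oplus\mathbf R_2$ for the profile that pools two electorates, and $k\mathbf R$ for $k$ copies of $\mathbf R$. An *outcome* is a non-empty subset of $\mathcal A$, and a *voting rule* assigns an outcome to each profile.

### 2.2 Explainability Framework

For each profile $\mathbf R$ and outcome $A$ there is a propositional variable $[\mathbf R\mapsto A]$, which a rule $f$ makes true exactly when $f(\mathbf R)=A$. An *axiom* is a set of formulae, called its *instances*, and an *axiomatization* is a set of axioms. The background axiom **FUNC** says that each profile has exactly one outcome.

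A *proof* from an axiomatization $\mathcal S$ is a finite sequence of formulae, called *steps*. Each step is an instance of **FUNC** or of an axiom in $\mathcal S$, or a tautology, or follows from earlier steps by modus ponens. An *explanation* of $f(\mathbf R)$ is a proof ending in $[\mathbf R\mapsto f(\mathbf R)]$.

The lower bound needs only *soundness*: a voting rule that satisfies the instances of $\mathcal S$ occurring in a proof satisfies every step. This is immediate by induction.

## 3 The General Lower Bound

### 3.1 Mathematical Framework

The following notions are those of Peters et al. [2020, Definitions 1–4].

**Definition 1.** *An* embedding *of a voting rule $f$ into a linear space $V$ over $\mathbb Q$ consists of a map $h:\mathcal R\to V$ and a map $g$ from $V$ to outcomes, such that $h(\mathcal R)$ spans $V$ and, for all profiles,*
$$h(\mathbf R_1\oplus\mathbf R_2)=h(\mathbf R_1)+h(\mathbf R_2),\qquad f(\mathbf R)=g(h(\mathbf R)).$$
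*Let $\circ$ be a commutative operation that maps pairs of outcomes to subsets of $\mathcal A$. The map $g$* admits *$\circ$ if $g(v+v')=g(v)\circ g(v')$ whenever the right-hand side is non-empty.*

**Definition 2.** *Fix an embedding in which $g$ admits $\circ$. Fix also a possibly infinite set $S\subseteq\mathcal R$ of* base profiles *such that $h(S)$ is covered by finitely many one-dimensional subspaces $L_1,\dots,L_N$. The axiomatization $\mathcal S_{\rm emb}$ has three axioms:*

1. **ADD**: $[\mathbf R_1\mapsto A_1]\wedge[\mathbf R_2\mapsto A_2]\to[\mathbf R_1\oplus\mathbf R_2\mapsto A_1\circ A_2]$, *whenever* $A_1\circ A_2\ne\emptyset$.
2. **EMB**: $[\mathbf R_1\mapsto A]\to[\mathbf R_2\mapsto A]$, *whenever* $h(\mathbf R_1)=h(\mathbf R_2)$.
3. **INIT**: $[\mathbf R\mapsto f(\mathbf R)]$, *whenever* $\mathbf R\in S$.

**Definition 3.** *An axiomatization $\mathcal S$ is* asymptotically weaker *than $\mathcal S_{\rm emb}$, with constant $c\ge1$, if each of its instances has a proof from $\mathcal S_{\rm emb}$ containing at most $c$ instances of **INIT**. The use of **ADD** and **EMB** is unrestricted.*

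### 3.2 Theorem Statement and Proof

Let $\mathbf R^n$ be the profile of $n$ voters who choose rankings independently and uniformly at random. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$, all else being fixed.

**Theorem 1.** *Let $f$ be embedded into a space $V$ of finite dimension $d$ by $h$ and a non-constant $g$. Let $\mathcal S$ be asymptotically weaker than $\mathcal S_{\rm emb}$, with constant $c$. Then, with high probability, every explanation of $f(\mathbf R^n)$ from $\mathcal S$ has at least $d/c$ steps. The probability that this fails is at most $2^N\sqrt{m!/(2n)}$.*

The first lemma places a profile with a short explanation in a small subspace. The second shows that a random profile avoids any given proper subspace.

**Lemma 1.** *If $f(\mathbf R)$ has an $r$-step explanation from $\mathcal S$, then $h(\mathbf R)\in\operatorname{span}h(B)$ for some set $B$ of at most $cr$ base profiles.*

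*Proof.* For each instance of $\mathcal S$ in the explanation, fix a proof as in Definition 3. Let $B$ collect the base profiles of the **INIT** instances in these proofs, so $|B|\le cr$. By soundness, applied first to these proofs and then to the explanation,

$$\text{every rule that satisfies }\mathbf{ADD}\text{ and }\mathbf{EMB}\text{ and agrees with } f \text{ on } B \text{ agrees with } f \text{ at } \mathbf R. \tag{1}$$

Suppose that $h(\mathbf R)\notin\operatorname{span}h(B)$. Then some linear function $\lambda:V\to\mathbb Q$ vanishes on $h(B)$ and has $\lambda(h(\mathbf R))=1$. As $g$ is not constant, there is $u\in V$ with $g(h(\mathbf R)+u)\ne f(\mathbf R)$. For every profile $\mathbf Q$, put
$$h'(\mathbf Q)=h(\mathbf Q)+\lambda(h(\mathbf Q))\,u,\qquad f'(\mathbf Q)=g(h'(\mathbf Q)).\tag{2}$$
The rule $f'$ satisfies **ADD** because $h'$ is additive and $g$ admits $\circ$. It satisfies **EMB** because $h'(\mathbf Q)$ depends only on $h(\mathbf Q)$. It agrees with $f$ on $B$ because $h'=h$ there. But $f'(\mathbf R)=g(h(\mathbf R)+u)\ne f(\mathbf R)$, contradicting (1). $\square$

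**Lemma 2.** *For every proper subspace $W$ of $V$, we have $\Pr[h(\mathbf R^n)\in W]\le\sqrt{m!/(2n)}$.*

*Proof.* The images of the rankings span $V$, so some ranking $x$ has $h(x)\notin W$. If $h(y)-h(x)\in W$ for all rankings $y$, then $h(\mathbf R^n)$ always lies in $nh(x)+W$, which is disjoint from $W$. So we may fix a ranking $y$ with $h(y)-h(x)\notin W$.

Condition on the set of voters who report $x$ or $y$, and on the ballots of everyone else. Let $K$ be the size of that set. The number $J$ of voters who report $y$ is then $\mathrm{Bin}(K,\frac12)$, and
$$h(\mathbf R^n)=v+J\,\big(h(y)-h(x)\big)$$
for a vector $v$ fixed by the conditioning. At most one value of $J$ puts this point in $W$, and each value has probability at most $1/\sqrt{K+1}$. Averaging over $K\sim\mathrm{Bin}(n,p)$, where $p=2/m!$, gives¹
$$\Pr[h(\mathbf R^n)\in W]\le\mathbb E\frac1{\sqrt{K+1}}\le\sqrt{\mathbb E\frac1{K+1}}\le\frac1{\sqrt{np}}.\qquad\square$$

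*Proof of Theorem 1.* If $f(\mathbf R^n)$ has an explanation with fewer than $d/c$ steps, then by Lemma 1, $h(\mathbf R^n)$ lies in the span of fewer than $d$ of the lines $L_1,\dots,L_N$. There are at most $2^N$ such spans, and each is a proper subspace. Lemma 2 and the union bound finish the proof. $\square$

> ¹ Both binomial estimates are standard; we verify them for completeness. For $K\in\{2\ell-1,2\ell\}$, the largest point mass of $\mathrm{Bin}(K,\frac12)$ is $\prod_{i=1}^{\ell}\frac{2i-1}{2i}$, whose square is at most $\prod_{i=1}^{\ell}\frac{2i-1}{2i+1}=\frac1{2\ell+1}\le\frac1{K+1}$. The identity $\frac1{k+1}\binom nk=\frac1{n+1}\binom{n+1}{k+1}$ and the binomial theorem give $\mathbb E\frac1{K+1}\le\frac1{(n+1)p}$.

Peters et al. [2020] remark that the uniform distribution can be replaced by any distribution on profiles whose support has an image spanning $V$. Our proof covers this case too. Choose $x$ and $y$ from the support. Then $J\sim\mathrm{Bin}(K,q)$ for a fixed $q\in(0,1)$, its largest point mass tends to $0$ as $K\to\infty$, and $K\to\infty$ in probability. The argument also never uses that ballots are rankings, so it applies to approval ballots.

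### 3.3 Implications for the Borda Rule

Let $m\ge2$, and let $\delta^{\mathbf R}\in\mathbb Q^{\binom m2}$ be the vector of pairwise majority margins, with the convention $\delta_{ba}=-\delta_{ab}$. The Borda rule $f$ is embedded by $h(\mathbf R)=\delta^{\mathbf R}$ and $g(\delta)=\arg\max_a\sum_{b\ne a}\delta_{ab}$. These vectors span the space, because swapping two adjacent alternatives in a ranking changes exactly one coordinate. The map $g$ is non-constant and admits $\cap$.

The axiomatization $\mathcal S_{\rm Borda}$ of Peters et al. [2020] prescribes the Borda outcome on finitely many "elementary" and "cyclic" profiles, and on all profiles with $\delta^{\mathbf R}=0$. Its other axioms are **ADD** for $\cap$, the two implications between $[\mathbf R\mapsto A]$ and $[k\mathbf R\mapsto A]$, and
$$[\mathbf R\oplus\mathbf R'\mapsto A]\wedge[\mathbf R'\mapsto\mathcal A]\to[\mathbf R\mapsto A].$$

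**Corollary 1.** *With high probability, every explanation of the Borda outcome at $\mathbf R^n$ from $\mathcal S_{\rm Borda}$ has at least $\binom m2$ steps.*

*Proof.* Take the profiles with prescribed outcomes as base profiles; their image under $h$ is finite. By **FUNC**, any $\mathbf R$ has some outcome $A'$. By **ADD**, $k\mathbf R$ also has outcome $A'$, as does $\mathbf R\oplus\mathbf R'$ if $[\mathbf R'\mapsto\mathcal A]$ holds. Since outcomes are unique, the remaining axioms follow without **INIT**. Hence Theorem 1 applies with $c=1$. $\square$

## 4 Discussion

The two lemmas separate the roles of the hypotheses. Lemma 1 is deterministic and holds for any set of base profiles. Lemma 2 makes no reference to axioms. The assumption that base profiles lie on finitely many lines enters only in the union bound.

The vector $u$ in (2) can be chosen so that $f'(\mathbf R)$ is any outcome in $g(V)$. The same lower bound therefore holds for proofs that exclude even one such outcome. For example, with high probability it takes at least $\binom m2$ steps to prove from $\mathcal S_{\rm Borda}$ that a given alternative loses. Within this framework, answering the narrower question of a single defeated candidate does not escape the quadratic bound.

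## References

A. Boixel and R. de Haan. On the complexity of finding justifications for collective decisions. In *Proceedings of AAAI*, pages 5194–5201, 2021.

A. Boixel and U. Endriss. Automated justification of collective decisions via constraint solving. In *Proceedings of AAMAS*, pages 168–176, 2020.

O. Cailloux and U. Endriss. Arguing about voting rules. In *Proceedings of AAMAS*, 2016.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

B. Flanigan, D. Halpern, and A. Psomas. Smoothed analysis of social choice, revisited. arXiv:2206.14684, 2022.

A. N. Kolmogorov. Sur les propriétés des fonctions de concentrations de M. P. Lévy. *Annales de l'Institut Henri Poincaré*, 16:27–34, 1958.

D. Peters, A. D. Procaccia, A. Psomas, and Z. Zhou. Explainable voting. In *Advances in Neural Information Processing Systems 33*, 2020.

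L. Xia. How likely are large elections tied? arXiv:2011.03791, 2020.

H. P. Young. An axiomatization of Borda's rule. *Journal of Economic Theory*, 9:43–52, 1974.

## A Details for Linear Predicates

In their supplementary material, Peters et al. [2020] fix a set $T$ of linear functions $V\to\mathbb Q$ and add a fourth axiom to $\mathcal S_{\rm emb}$:

4. **PRED**: $\bigvee_{A\in g(\ker t)}[\mathbf R\mapsto A]$, whenever $t\in T$ and $t(h(\mathbf R))=0$.

Definition 3 now allows at most $c$ instances of each of **INIT** and **PRED**.

**Definition 4.** *The* sensitivity *$s$ is the least size of a finite set $T'\subseteq T$ such that $g$ is constant on some coset of $\bigcap_{t\in T'}\ker t$. If there is no such set, then $s=\infty$.*

In words, the values of fewer than $s$ predicates never determine the outcome. This is the property of sensitivity that the original proof invokes.

**Theorem 2.** *Let $\mathcal S$ be asymptotically weaker, with constant $c$, than $\mathcal S_{\rm emb}$ with **PRED** added. With probability at least $1-2^N\sqrt{m!/(2n)}$, every explanation of $f(\mathbf R^n)$ from $\mathcal S$ has at least $\min(d,s)/c$ steps.*

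*Proof.* It suffices to prove Lemma 1 for $r<s/c$, since the proof of Theorem 1 then applies unchanged. The proofs fixed in Lemma 1 now also use **PRED** for a set $T'$ of at most $cr<s$ predicates, and (1) holds for rules that also satisfy these instances. By Definition 4, we can choose $u$ in $\bigcap_{t\in T'}\ker t$ with $g(h(\mathbf R)+u)\ne f(\mathbf R)$. If $t\in T'$ and $h(\mathbf Q)\in\ker t$, then (2) gives $h'(\mathbf Q)\in\ker t$, so $f'(\mathbf Q)\in g(\ker t)$. Thus $f'$ satisfies the **PRED** instances, and we reach the same contradiction. $\square$

The applications to plurality and approval voting use $V=\mathbb Q^m$, $g=\arg\max$, and the predicates $v_a-v_b$. Here $s=m-1$, the value used by Peters et al. [2020]. To see this, view $T'$ as a graph on $\mathcal A$. A spanning tree determines $v$ up to a common shift, and so determines $g(v)$. A graph with fewer than $m-1$ edges is disconnected, and adding a large constant on any one component moves all winners into that component without changing any predicate in $T'$. Theorem 2 therefore gives their $\Omega(m)$ bounds.

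## B Details for the Hypotheses

Nothing above depends on this appendix. It shows that our two clarifications are necessary.

### B.1 Constant Maps

Let $h(\mathbf R)\in\mathbb Q^{m!}$ count the voters with each ranking, and let $f$, $g$ and $\circ$ always return $\mathcal A$. Take the one-voter profiles as base profiles. Each formula $[\mathbf R\mapsto\mathcal A]$ is either an instance of **INIT** or follows from **FUNC** and **ADD** by splitting $\mathbf R$ in two. These formulae thus form an asymptotically weaker axiomatization with $c=1$. It explains every outcome in one step, although $d=m!$. So Theorem 1 must exclude constant $g$.

### B.2 The Definition of Sensitivity

Definition 6 of Peters et al. [2020], as printed, asks that $\bigcap_i g(t_i^{-1}(c_i))$ be a single outcome. Their proof uses $g(\bigcap_i t_i^{-1}(c_i))$, as our Definition 4 does. We show that the bound fails under the printed reading.

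Let $\mathcal A=\{1,\dots,m\}$ with $m\ge5$, let $h(\mathbf R)=\delta^{\mathbf R}$, and let $T$ consist of $t_1(v)=v_{12}$ and $t_2(v)=v_{34}$. The *type* of $v$ records the signs of $(t_1,t_2,t_1-t_2)$ at $v$. When $t_1(v)t_2(v)\le0$, it also records whether $v_{15}>0$. There are $20$ types, and we let $g$ encode them as distinct outcomes. Put $A\circ A'=A''$ if $g^{-1}(A)+g^{-1}(A')$ is non-empty and contained in $g^{-1}(A'')$, and $A\circ A'=\emptyset$ if there is no such $A''$. The base profiles are the multiples of the ranking $x=(1,\dots,m)$ and of its reverse $\bar x$.

For all $c_1,c_2$, the set $g(t_1^{-1}(c_1))\cap g(t_2^{-1}(c_2))$ has at least two elements: vary the third sign if $c_1c_2>0$, and the extra bit otherwise. So the printed sensitivity is infinite.

Now consider a profile $\mathbf R$ whose margins $a=\delta_{12}^{\mathbf R}$ and $b=\delta_{34}^{\mathbf R}$ satisfy $a>b>0$. Put $\mathbf Q=\mathbf R\oplus b\bar x$ and $\mathbf Q'=\mathbf Q\oplus(a-b)\bar x$. We derive $f(\mathbf R)$ as follows.

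1. By **PRED**, the outcome at $\mathbf Q$ has second sign $0$, and the outcome at $\mathbf Q'$ has first sign $0$.
2. If the first sign at $\mathbf Q$ were $-$ or $0$, then **INIT** for $(a-b)\bar x$ and **ADD** would give $\mathbf Q'$ the type $(-,-,-)$ or $(-,-,0)$. Hence that sign is $+$.
3. **INIT** for $bx$ and **ADD** give $\mathbf Q\oplus bx$ the type $(+,+,+)$, and **EMB** transfers this outcome to $\mathbf R$.

Adding these formulae $[\mathbf R\mapsto f(\mathbf R)]$ as axioms gives an asymptotically weaker axiomatization with $c=2$. At $\mathbf R^n$, the margins $a$ and $b$ are independent, identically distributed and symmetric. By Lemma 2, $ab(a-b)(a+b)\neq0$ with high probability, so $\Pr[a>b>0]\to\frac18$. A constant fraction of profiles therefore have one-step explanations, although $d=\binom m2$ and the printed sensitivity is infinite.
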